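# The limits of self-supervised data pruning: optimal scaling laws for perceptrons on Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a dataset before it is labeled has been proposed as a route to better scaling laws. We ask how well the *best* label-free pruning algorithm can do, given unlimited computation and an arbitrary student. We answer this for a noiseless perceptron teacher with a Gaussian prior, in two settings. In the first, inputs are isotropic Gaussian apart from one known direction, a probe or cluster axis at angle $\theta>0$ to the teacher. We keep $\alpha$ examples per dimension from a pool of subexponential size. We find the exact high-dimensional limit of the optimal test error, and prove that keeping the least prototypical examples attains it at every $\alpha$. For standard Gaussian inputs and a vanishing kept fraction, this error decays as $0.442\sin\theta/\alpha$. In the second setting, inputs are Gaussian with a power law spectrum, and $K$ random examples give error of order $K^{-\nu}$ with $\nu<1/2$. There, $K$ examples chosen optimally from a pool of size $K/f$ are worth $\Theta(K\min\{K,\log(e/f)\}^{\nu/(1-\nu)})$ random ones. No polynomial pool improves the exponent, and no pool of any size gives exponential scaling.

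## 1 Introduction

Sorscher et al. [1] made two proposals for escaping slow power law scaling. Their theory predicts that a perceptron's error can fall exponentially with pruned dataset size, if examples are ranked by a perfect probe. Their experiments show that a label-free metric, the distance to the nearest cluster prototype, competes with the best supervised metrics on ImageNet. They single out better unsupervised metrics as the main direction for future work.

These two proposals leave a gap. With an imperfect probe, their margin rule eventually returns to a power law. But that rule is only one algorithm. A pruner could also remove redundant pairs, optimize coverage [2], or search over all subsets. Is the power law a defect of the rule, or the cost of choosing examples without their labels? How much room is there above the prototype metric? What does a larger unlabeled pool buy?

We settle these questions in two models, each with a noiseless linear teacher drawn from a Gaussian prior. Our contributions are:

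1. For the high-dimensional perceptron with a known probe or cluster axis, we find the exact optimal error over all label-free algorithms and all students, for pools subexponential in the dimension. This has three consequences:
   - The margin rule and the prototype rule are both asymptotically optimal, at every pruned dataset size.
   - Interactions between kept examples do not affect the best student's limiting error.
   - For standard Gaussian inputs and abundant data, optimal pruning is worth a factor of at most $1/\sin\theta$ in data.
2. We show that the condition on the pool is needed. With fewer kept examples than dimensions, an exponentially large pool does strictly better.
3. For Gaussian inputs with a power law spectrum and exponent $\nu<1/2$, we find the optimal error up to constants, for every dataset size and every pool size.

## 2 Background and related work

### 2.1 Theories of data pruning

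**Rules that score one example at a time.** The replica theory of [1] treats a max-margin student and selection by probe margin. Kolossov et al. [3] give rigorous asymptotics for convex learners when examples are selected independently using a surrogate. Dohmatob et al. [4] identify optimal margin rules for ridge classification in a data-rich limit. Cui and Lu [5] allow the probe to reuse the training data, and Ayed and Hayou [6] prove limitations of score-based rules. None of these results bounds an arbitrary selection algorithm combined with an arbitrary student.

**Arbitrary subsets.** Cui et al. [7] use replicas to study the most informative subsets of a perceptron's training set, and Hanneke et al. [8] give worst-case guarantees for subset selection. Both let the subset depend on the labels. Borodow [9] studies label-blind selection for least squares on worst-case datasets. Adaptive label queries can give exponential scaling [10], whereas we study one-shot selection.

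### 2.2 Learning curves and information

The Bayes perceptron on random data has error asymptotic to $0.442/\alpha$ [11]. We use the rigorous replica formula of Barbier et al. [12]. Replica exponents for classification with power law spectra and random data appear in [13].

Our proofs also borrow three ideas. The bias caused by a selection is controlled by its entropy [15]. Transport inequalities [14] can be used to compare information quantities [16]. The entropy of the labels controls the error of a posterior sample [17].

**Summary.** Earlier high-dimensional results optimize over a class of rules for a fixed student. To our knowledge, the optimum over all label-free algorithms was not known in either model below.

## 3 An exact theory of label-free pruning

A pool contains $P$ i.i.d. inputs. A *label-free algorithm* examines all of them and returns a set $S$ of $K$ indices. It may be randomized, and it knows the input distribution and the prior on the teacher. The labels in $S$ are then revealed. A *student* sees these labels and everything the algorithm saw, including its random choices, and returns any classifier. Its test error is the probability of disagreeing with the teacher on a fresh, unpruned input.

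In this section the dimension is $N=n+1$. Fix a known unit vector $J$ and an angle $\theta\in(0,\pi/2]$. The inputs and teacher are

$$x=zJ+g,\qquad T=\cos\theta\,J+\sin\theta\,u/\sqrt n .$$

Here $g$ and $u$ are standard Gaussian vectors in $J^\perp$, the scalar $z$ has a fixed positive continuous density, and all three are independent. The angle between $T$ and $J$ tends to $\theta$. The label is

$$y=\operatorname{sign}(\tau+g\cdot u/\sqrt n),\qquad \tau=z\cot\theta .$$

When $z$ is standard Gaussian, this is the probe model of [1], with a Gaussian prior in place of a spherical one. When $z$ is a mixture of $\mathcal N(\pm\zeta,1)$, the inputs form two clusters with prototypes $\pm\zeta J$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $t\sim\mathcal N(0,1)$ be independent of everything else. For a law $\mu$ of thresholds $\tau$, let $q(\mu)$ be the solution of

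$$q=\alpha\,\mathbb E_{\tau\sim\mu,\,t}\,F\!\left(\frac{\tau+\sqrt q\,t}{\sqrt{1-q}}\right),\qquad F(a)=\frac{\varphi(a)^2}{\Phi(a)\Phi(-a)} . \tag{1}$$

Lemma 7 shows that this solution is unique. With $z$ drawn from its unpruned law, define

$$\mathcal E(q)=\mathbb E\,\Phi\!\left(-\frac{|z\cot\theta+\sqrt q\,t|}{\sqrt{1-q}}\right).$$

For $f\in(0,1]$, choose $\gamma$ with $\Pr(|z|\le\gamma)=f$, and let $\mu_f$ be the law of $\tau$ given $|z|\le\gamma$. Let $\mu_0$ be the point mass at zero.

**Theorem 1.** *Let $N\to\infty$ with $K/N\to\alpha\in(0,\infty)$, $K/P\to f\in[0,1]$ and $\log P=o(N)$.*

*(a) For every label-free algorithm, the smallest expected test error of any student is $\mathbb E\,\mathcal E(q(\mu_S))+o(1)$, where $\mu_S$ is the empirical law of the kept thresholds. The perceptron whose weights are the posterior mean of $T$ attains this value.*

*(b) The minimum over all label-free algorithms and all students converges to*

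$$\varepsilon^*=\mathcal E(q(\mu_f)).$$

*Keeping the $K$ smallest values of $|z|$ attains this limit. So does keeping the $K$ inputs with the largest cosine distance to the nearer of $\pm J$.*

All results of this section are proved in App. A.

**The prototype metric is optimal.** In the two-cluster model, the second rule in (b) is the metric of [1] with the cluster centres as prototypes. It needs neither $\theta$ nor the sign of $J$. By (a), two algorithms that keep the same histogram of margins are equally good, however diverse their selections are. At $\theta=\pi/2$, every algorithm ties with random pruning.

**Hard examples are best at every dataset size.** In [1], easy examples are preferable when data is scarce. Their student starts from scratch, so easy examples can teach it the direction $J$. Theorem 1 shows that the transition disappears when the student uses $J$ optimally.

**An imperfect probe buys only a constant factor.** For the inputs of [1], the optimum takes a simple form.

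**Corollary 2.** *If $z$ is standard Gaussian, then $\varepsilon^*=\frac1\pi\arcsin\big(\sin\theta\sqrt{1-q(\mu_f)}\big)$. As $\alpha\to\infty$ with $\theta$ and $f$ fixed,*

$$\alpha\,\varepsilon^*\to
\begin{cases}
\dfrac{c_B\,f}{2\Phi(\gamma/\sin\theta)-1}, & f>0,\\[2mm]
c_B\sin\theta, & f=0,
\end{cases}
\qquad c_B=\frac{\sqrt{2\pi}}{\pi\int F}\approx0.442 .$$

Without pruning the limit is $c_B$, and the error is smallest at $f=0$. With abundant data and $\theta=20^\circ$, the best half of a pool is worth 95% of the whole pool. However, no subexponential pool makes a kept example worth more than about 2.9 random ones.

Labels remove this barrier. At most $N$ support vectors reproduce the max-margin classifier of the entire pool, whose error tends to zero as $f\to0$.

**Diversity starts to help with exponentially large pools.** The reason for Theorem 1 is that choosing a subset carries at most $\log(eP/K)$ nats per kept example. Under a suitable coupling, this moves each input by about $\sqrt{\log(eP/K)}$, while the input has length about $\sqrt N$. Once these lengths are comparable, the pruner can make the kept inputs nearly orthogonal as a family.

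**Proposition 3.** *For every $\alpha\in(0,1)$ there is $c>0$ such that, with $P=\lceil e^{cN}\rceil$ and $K/N\to\alpha$, some label-free algorithm and student have an expected test error whose limit superior is strictly below $\mathcal E(q(\mu_0))$.*

## 4 With a power law spectrum, the gain is logarithmic in the pool size

The isotropic perceptron has scaling exponent 1, whereas the empirical exponents quoted in [1] lie between 0.095 and 0.48. A decaying spectrum produces such exponents. Fix $b>0$ and let

$$x_j=\sqrt{\lambda_j}\,g_j,\qquad \lambda_j=j^{-1-2b},\qquad y=\operatorname{sign}\sum_{j\ge1}u_jx_j ,$$

with all $g_j$ and $u_j$ independent standard Gaussians. There is no probe, but the pruner can exploit the spectrum. Put

$$\nu=\frac b{1+b},\qquad \Lambda=\min\{K,\log(eP/K)\},\qquad \varepsilon_{K,P}=(K\Lambda^b)^{-\nu}.$$

**Theorem 4.** *Fix $b\in(0,1)$, so that $\nu<1/2$, and fix $\eta\in(0,1)$. There are $c,C>0$, depending only on $b$ and $\eta$, such that for all $P\ge K\ge1$:*

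*(a) Every label-free algorithm, with every student, has test error at least $c\,\varepsilon_{K,P}$ with probability at least $1-\eta$.*

*(b) Some label-free algorithm and student have test error at most $C\varepsilon_{K,P}$ with probability at least $1-\eta$.*

*Probabilities are over the teacher, the pool and any internal randomness. Part (a) also holds for $b\ge1$.*

The proof is in App. B.

**Polynomial pools do not change the exponent.** Taking $P=K$ gives the unpruned rate $K^{-\nu}$. Optimal pruning therefore multiplies the effective dataset size by $\Theta(\Lambda^b)$, where $b=\nu/(1-\nu)$.

| Pool size $P$ | Order of the optimal error |
|---|---|
| $K/f$, with $f$ fixed | $K^{-\nu}$ |
| $K^s$, with $s>1$ | $K^{-\nu}(\log K)^{-b\nu}$ |
| $\exp(K^s)$, with $0<s<1$ | $K^{-\nu(1+bs)}$ |
| $e^K$ or larger | $K^{-\nu/(1-\nu)}$ |

**An order-optimal rule suppresses the leading principal components.** The algorithm in (b) tends to reject inputs that are large along the top $\Theta(\Lambda)$ principal directions. These directions otherwise determine most labels and hide the weaker ones. Additional batches, with fewer directions suppressed, teach the student the leading directions themselves. The algorithm never compares two examples.

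## 5 Discussion

**Summary.** In both models, under the stated conditions, the best label-free pruning still obeys a power law. With an imperfect probe, Gaussian inputs and a subexponential pool, it gains a constant factor, and the rules of [1] already attain the optimum. With a power law spectrum and $\nu<1/2$, it gains a power of the logarithm of the pool size, until the pool is exponential in $K$.

**Limitations.** We assume noiseless linear teachers and Gaussian variation in the inputs. Real datasets contain duplicates and corrupted examples, which label-free methods can usefully remove. Our lower bounds cover every student, including the max-margin student of [1], but the matching upper bounds use students that know the model. We do not determine the best subset for a max-margin student. Theorem 4 is sharp only up to constants, and its upper bound is proved only for $\nu<1/2$.

**Outlook: testing whether diversity matters.** Theorem 1 suggests a control experiment. Run a pruning algorithm after replacing everything except the prototype coordinates by noise, then train on the real examples it selected. Any loss relative to the ordinary run points to structure in the data, or to sensitivity in the student, that this theory omits.

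# Appendix

## A Label-free pruning with a probe: detailed proofs

### A.1 Cited results and overview

We write $H$ for entropy and $h$ for binary entropy, both in nats, and put $L=\log(eP/K)$. We use four published results.

**Transport [14].** Any law $\rho$ on $\mathbb R^d$ can be coupled with the standard Gaussian so that the expected squared distance is at most $2\,\mathrm{KL}(\rho\,\|\,\mathcal N(0,I))$.

**Covariance [18].** A Gaussian with covariance $I$ and any mean, conditioned on a convex set, has covariance at most $I$.

**Mills ratio [19].** The function $\omega(a)=\varphi(a)/\Phi(-a)$ is convex and satisfies $0<\omega'<1$. Since $\omega'=\omega(\omega-a)$, also $\omega(a)>a$.

**Replica formula [12, Theorem 2].** Let $u,G_1,\dots,G_K$ be independent standard Gaussians in $\mathbb R^n$, with $K/n\to\alpha$. Independently, draw $\tau_i$ i.i.d. from a finitely supported law $\mu$ on $\mathbb R$. Observe $G_i$, $\tau_i$ and $y_i=\operatorname{sign}(\tau_i+G_i\cdot u/\sqrt n)$. Suppose that

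$$\mathcal F(q)=\frac{q+\log(1-q)}2-\alpha\,\mathbb E_{\tau\sim\mu,\,t}\,h\!\left(\Phi\!\left(\frac{\tau+\sqrt q\,t}{\sqrt{1-q}}\right)\right) \tag{2}$$

has a unique maximizer $q^*$. Then a posterior sample $u'$ satisfies $|u\cdot u'|/n\to q^*$ in probability. To obtain this form from [12], code $(\tau_i,y_i)$ as one integer-valued output, carry out the infimum over $r$ in their Eq. (3), and drop a constant.

We first couple the kept inputs to fresh Gaussian ones, so that few labels change. We then show that these changes barely move the posterior mean. The replica formula applies to the fresh inputs, and a scalar comparison identifies the best thresholds.

### A.2 Replacing the kept inputs by fresh ones

Let $\mathbf z$ list the values of $z$ in the whole pool. Number the kept examples $1,\dots,K$.

**Lemma 5.** *For $n\ge3$, one can construct independent standard Gaussian vectors $G_1,\dots,G_K$, independent of $(\mathbf z,S)$, without using $u$, with the following property. The labels $y_i'=\operatorname{sign}(\tau_i+G_i\cdot u/\sqrt n)$ satisfy*

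$$\frac1K\sum_i\Pr(y_i\ne y_i')\le\sqrt{\frac{8L}{n-2}} .$$

*Proof.* Given $\mathbf z$ and $S=s$, Bayes' rule bounds the joint density of the kept vectors $g_i$, relative to the standard Gaussian, by $1/\Pr(S=s\mid\mathbf z)$. Their average relative entropy is therefore at most

$$H(S\mid\mathbf z)\le\log\binom PK\le KL .$$

Apply the transport inequality conditionally on $(\mathbf z,S)$. This gives vectors $G_i$ with the stated independence and $\mathbb E\sum_i|g_i-G_i|^2\le2KL$.

Next, for fixed $\tau$ and fixed vectors $v\neq0$ and $v'$, we claim that

$$\Pr\big(\operatorname{sign}(\tau+v\cdot u)\ne\operatorname{sign}(\tau+v'\cdot u)\big)\le2|v-v'|/|v| . \tag{3}$$

We may assume $|v-v'|\le|v|/2$. Write $v'=(1+\beta)v+e$ with $e\perp v$, so that $|\beta|\le1/2$.

Replacing $v$ by $(1+\beta)v$ changes the sign only if a standard normal lies between $-\tau/|v|$ and $-\tau/((1+\beta)|v|)$. This has probability at most $\sup_a|a\varphi(a)|\cdot|\log(1+\beta)|\le|\beta|/2$.

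Adding $e$ changes the sign only if $(1+\beta)v\cdot u$ lies in an interval of length $|e\cdot u|$. Since $e\cdot u$ is independent of $v\cdot u$, this has probability at most $2|e|/(\pi|v|)$. Adding the two bounds proves (3).

Finally, apply (3) with $v=G_i/\sqrt n$ and $v'=g_i/\sqrt n$. Cauchy–Schwarz and $\mathbb E|G_i|^{-2}=1/(n-2)$ give the lemma. ∎

### A.3 A few changed labels barely move the student

**Lemma 6.** *Let $u\sim\mathcal N(0,I_n)$ be independent of $\mathcal D$. Let each coordinate of $Y,Y'\in\{\pm1\}^K$ be the sign of an affine function of $u$ determined by $\mathcal D$. Suppose that the expected fraction of differing coordinates is at most $\delta\le1/2$. Then $m=\mathbb E[u\mid\mathcal D,Y]$ and $m'=\mathbb E[u\mid\mathcal D,Y']$ satisfy*

$$\mathbb E|m-m'|^2\le8Kh(\delta).$$

*Proof.* The law $\rho$ of $u$ given $(\mathcal D,Y)$ is a Gaussian conditioned on a convex set, and so is each of its exponential tilts. The covariance bound therefore gives

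$$\log\int e^{v\cdot(u-m)}\,d\rho\le|v|^2/2\qquad\text{for all }v.$$

Let $\rho''$ be the law of $u$ given $(\mathcal D,Y,Y')$, with mean $m''$. The variational formula for relative entropy gives $v\cdot(m''-m)\le\mathrm{KL}(\rho''\|\rho)+|v|^2/2$. Take $v=m''-m$ and average:

$$\mathbb E|m''-m|^2\le2H(Y'\mid\mathcal D,Y)\le2\sum_ih\big(\Pr(y_i\ne y_i')\big)\le2Kh(\delta).$$

The same bound holds for $m'$. The triangle inequality finishes the proof. ∎

We record another consequence of the covariance bound. Let $u^1,u^2$ be independent samples from $\rho$, and put $Q=|m|^2/n$. The conditional variances of $m\cdot u^1$ and $u^1\cdot u^2$ are at most $|m|^2$ and $2|m|^2+n$. Also $\mathbb E|m|^2\le n$, and each sample is marginally standard Gaussian. Hence, in probability,

$$|u^1|^2/n\to1,\qquad m\cdot u^1/n-Q\to0,\qquad u^1\cdot u^2/n-Q\to0 . \tag{4}$$

### A.4 The fixed point equation

Set $F(\pm\infty)=0$, so that (1) makes sense for laws on $[-\infty,\infty]$.

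**Lemma 7.** *Equation (1) has a unique solution $q(\mu)\in[0,1)$. It is weakly continuous in $\mu$, and does not increase when $|\tau|$ increases stochastically. It is the unique maximizer of (2). The function $\mathcal E$ is continuous and strictly decreasing on $[0,1)$.*

*Proof.* Write $A_\tau(q)=\mathbb E_tF\big((\tau+\sqrt q\,t)/\sqrt{1-q}\big)$, and let $A_\mu$ be its average over $\mu$.

*Dependence on $\tau$.* We have $F(a)=\omega(a)\omega(-a)$. For $a>0$,

$$(\log F)'(a)=\omega(a)-\omega(-a)-2a<0,$$

because $\omega'<1$. So $F$ is even and strictly decreasing in $|a|$. Gaussian convolution preserves symmetric unimodality, so $A_\tau(q)$ is even in $\tau$ and nonincreasing in $|\tau|$.

*Dependence on $q$.* Put $R(a)=F(a)/\varphi(a)=\omega(a)+\omega(-a)$. This function is even and convex, with $|R'|\le1$ and $R(a)\ge|a|$. The standard bivariate normal density with correlation $\sqrt{1-q}$ is symmetric in its two arguments. Changing variables to the argument of $F$ and using this symmetry gives

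$$A_\tau(q)=\sqrt{1-q}\;\varphi(\tau)\;\mathbb E\,R\big(\sqrt{1-q}\,\tau+\sqrt q\,t\big). \tag{5}$$

Thus $A$ extends continuously to $[-\infty,\infty]\times[0,1]$, with $A_\tau(1)=0$.

Since $aR'(a)\le R(a)$, the ratio $R(sa)/s$ is nonincreasing in $s>0$. Also $\mathbb E\,R(s(\beta+t))$ is even and convex in $\beta$, hence nondecreasing in $|\beta|$. Take $s=\sqrt q$ and $\beta=\tau\sqrt{(1-q)/q}$. These two facts show that the expectation in (5), divided by $\sqrt q$, is nonincreasing in $q$. For finite $\tau$, it follows that $A_\tau(q)/q$ decreases strictly from $\infty$ to $0$.

Hence (1) has exactly one solution. It is zero only when $\mu$ gives no mass to $\mathbb R$. The difference $\alpha A_\mu(q)-q$ is positive before this solution and negative after it, which gives monotonicity in $|\tau|$. Joint continuity of $A$ and uniqueness give continuity in $\mu$.

*The potential and the error.* For a Brownian motion $B$, the process $p_q=\Phi\big((\tau+B_q)/\sqrt{1-q}\big)$ is the martingale $\Pr(\tau+B_1>0\mid B_q)$. Since $h''(p)=-1/(p(1-p))$, Itô's formula gives $\frac d{dq}\mathbb E\,h(p_q)=-A_\tau(q)/(2(1-q))$. Therefore

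$$\mathcal F'(q)=\frac{\alpha A_\mu(q)-q}{2(1-q)},$$

and $q(\mu)$ is the unique maximizer.

Finally, $\mathcal E(q)=\mathbb E\min(p_q,1-p_q)$ with $\tau=z\cot\theta$. This is continuous, and it decreases by Jensen's inequality. The decrease is strict because, given $p_q$, any later value falls on either side of $1/2$ with positive probability. ∎

### A.5 The overlap for fresh inputs

**Lemma 8.** *Take deterministic thresholds $\tau_1,\dots,\tau_K$ with empirical law $\hat\mu$, and independent standard Gaussian inputs $G_i$, with $K/n\to\alpha$. The posterior mean $m'$ satisfies $|m'|^2/n-q(\hat\mu)\to0$ in probability, uniformly over the thresholds.*

*Proof.* Suppose first that the thresholds are i.i.d. from a finitely supported law $\tilde\mu$ on $\mathbb R$. Given the data, the teacher is itself a posterior sample. The replica formula, Lemma 7 and (4) therefore give $|m'|^2/n\to q(\tilde\mu)$.

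For the uniform statement it suffices to treat an arbitrary sequence of threshold vectors. By compactness, we may pass to a subsequence along which $\hat\mu\to\mu$ on $[-\infty,\infty]$. Fix a small $\delta>0$. Choose a finitely supported $\tilde\mu$ on $\mathbb R$ within $\delta$ of $\mu$, in the transport distance with cost $|\Phi(\tau)-\Phi(\tilde\tau)|$.

Draw $K$ thresholds i.i.d. from $\tilde\mu$ and pair them with the $\tau_i$ by rank. Reordering thresholds does not affect the law of the posterior mean. Given the thresholds, the two labels of $G_i$ differ with probability

$$\mathbb E\,\big|\Phi(\tau_i\sqrt n/|G_i|)-\Phi(\tilde\tau_i\sqrt n/|G_i|)\big|=|\Phi(\tau_i)-\Phi(\tilde\tau_i)|+o(1),$$

where the error is uniform. The expected fraction of differing labels is thus at most $\delta+o(1)$.

By Lemma 6, the two posterior means have expected squared distance at most $(8\alpha h(\delta)+o(1))n$. Let $\delta\to0$ and use the continuity of $q(\cdot)$. ∎

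### A.6 From overlap to test error

**Lemma 9.** *Take any label-free algorithm. Let $m$ be the posterior mean of $u$, put $Q=|m|^2/n$, and fix $\bar q<1$. The smallest expected test error is within $\Pr(Q>\bar q)+o(1)$ of $\mathbb E\,\mathcal E(\min\{Q,\bar q\})$. The same holds for the classifier $\operatorname{sign}(\tau+g\cdot m/\sqrt n)$.*

*Proof.* Work on the event $Q\le\bar q$. For a test input, let $p$ be the posterior probability of label $+1$, and put

$$\hat p=\Phi\!\left(\frac{\tau+g\cdot m/\sqrt n}{\sqrt{1-Q}}\right).$$

Let $I_1,I_2$ indicate that two independent posterior samples $u^1,u^2$ assign label $+1$. Then $(p-\hat p)^2$ is the posterior average of $(I_1-\hat p)(I_2-\hat p)$.

Average this product over the test input. The result is a bounded function of the covariance matrix of the Gaussian triple $(g\cdot m,\,g\cdot u^1,\,g\cdot u^2)/\sqrt n$. This function is uniformly continuous on matrices whose first variance is at most $\bar q$ and whose other variances lie in $[1/2,2]$.

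By (4), the matrix approaches the one with diagonal $(Q,1,1)$ and all other entries $Q$. For that matrix, $I_1$ and $I_2$ are conditionally independent with mean $\hat p$, given $\tau$ and the first coordinate. The function therefore vanishes there.

It follows that $\mathbb E[(p-\hat p)^2;\,Q\le\bar q]\to0$. The optimal classifier errs with conditional probability $\min(p,1-p)$. Both this and the conditional error of the stated classifier are within $|p-\hat p|$ of $\min(\hat p,1-\hat p)$. The average of the last quantity over the test input is $\mathcal E(Q)$. ∎

### A.7 Proofs of the main results

**Proof of Theorem 1.** Let $\mathcal D$ contain the pool, the algorithm's randomness and the vectors $G_i$ of Lemma 5. It is independent of $u$, so the two means in Lemma 6 are the posterior means for the kept dataset and the fresh one. Since $L=o(n)$, Lemmas 5 and 6 give $\mathbb E|m-m'|^2=o(n)$.

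Apply Lemma 8 conditionally on $(\mathbf z,S)$. We obtain $Q-q(\mu_S)\to0$ in probability.

Let $S_0$ index the $K$ smallest values of $|z|$. For every $S$, the empirical law of $|\tau|$ on $S$ stochastically dominates that on $S_0$. Also $\mu_{S_0}\to\mu_f$ in probability, by the Glivenko–Cantelli theorem. Lemma 7 gives

$$q(\mu_S)\le q(\mu_{S_0})\to q(\mu_f)<1 .$$

Lemma 9, with any $\bar q\in(q(\mu_f),1)$, now proves (a). Since $\mathcal E$ is decreasing, it also proves the value in (b) and the optimality of $S_0$.

The cosine distance from $x$ to the nearer of $\pm J$ is $1-|z|/|x|$, so the prototype rule keeps the smallest values of $|z|/|g|$. Since $\log P=o(n)$, a union bound shows that $|g|/\sqrt n\to1$ in probability, uniformly over the pool. The sorted values of $|z|$ kept by the two rules therefore agree up to a factor $1+o(1)$, and the limiting errors are equal. ∎

**Proof of Corollary 2.** The quantity $\mathcal E(q)$ is the probability that adding an independent $\mathcal N(0,1-q)$ variable changes the sign of $z\cot\theta+\sqrt q\,t$. For Gaussian $z$, this is the angle between two centred Gaussian variables divided by $\pi$. The squared sine of that angle is $(1-q)\sin^2\theta$.

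As $\alpha\to\infty$, equation (1) forces $q\to1$. By (5) and $\mathbb E R(t)=\int F$,

$$\alpha\sqrt{1-q}\to\Big(\mathbb E_{\mu_f}\varphi(\tau)\int F\Big)^{-1}.$$

For $f=0$, the expectation is $1/\sqrt{2\pi}$. For $f>0$, it is

$$\frac1f\int_{-\gamma}^{\gamma}\varphi(z)\varphi(z\cot\theta)\,dz=\frac{\sin\theta\,\big(2\Phi(\gamma/\sin\theta)-1\big)}{f\sqrt{2\pi}} .$$

Substitution gives both limits. ∎

**Proof of Proposition 3.** Since $F$ has its strict maximum $2/\pi$ at zero, (1) gives $q(\mu_0)<2\alpha/\pi$. It suffices to approach the error $\mathcal E(2\alpha/\pi)$.

Fix a small $\delta>0$ and split the pool into $K$ batches of size $\lfloor P/K\rfloor$. For a candidate in batch $i$, let $v$ be the component of $g$ orthogonal to the vectors already kept. Keep the first candidate with

$$|z|\le\delta,\qquad |g-v|\le\delta\sqrt n,\qquad |v|^2\ge(1-\alpha)n/2 .$$

Given the earlier choices, these three events are independent. For large $n$, chi-square bounds show that their joint probability is at least $e^{-c'n}$, for a constant $c'$. If $c>c'$, every batch succeeds with probability tending to one. We condition on this event, which is independent of $u$.

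The resulting vectors $v_i$ are orthogonal. The labels $y_i'=\operatorname{sign}(v_i\cdot u)$ therefore have posterior mean $m'=\sqrt{2/\pi}\sum_iy_i'v_i/|v_i|$, and $|m'|^2/n\to2\alpha/\pi$.

Replacing $g_i$ by $v_i$ changes a label with probability $O(\delta)$, by (3). Removing the threshold changes it with probability at most $|\tau_i|\sqrt n/|v_i|=O(\delta)$. By Lemma 6, $\limsup_n\mathbb E|Q-2\alpha/\pi|$ tends to zero with $\delta$. Lemma 9 and the strict monotonicity of $\mathcal E$ finish the proof for small enough $\delta$. ∎

## B Power law spectra: detailed proofs

Constants in this appendix depend only on $b$ and $\eta$. For an integer $r\ge1$, let $\Sigma_r$ be the diagonal covariance with entries $\min(\lambda_j,\lambda_r)$, and put

$$\|v\|_{(r)}^2=\sum_j\min(\lambda_j,\lambda_r)\,v_j^2 .$$

The test covariance is $\Sigma_1$. On inputs drawn from $\mathcal N(0,\Sigma_r)$, a linear classifier $w$ has error $\angle_r(w,u)/\pi$, where $\angle_r$ is the angle in this norm. Summing the spectrum gives

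$$\mathbb E\|u\|_{(r)}^2=\sum_j\min(\lambda_j,\lambda_r)\le Cr\lambda_r=Cr^{-2b}. \tag{6}$$

### B.1 The entropy of the labels

For an integer $k\ge1$, define $\rho_k(x)^2=\sum_j\min(1,\lambda_k/\lambda_j)\,x_j^2$.

**Lemma 10.** *Let $\mathcal D$ be independent of $u$, and let it determine finitely many nonzero inputs $x^i\in\ell^2$. Their labels $Y$ satisfy*

$$H(Y\mid\mathcal D)\le Ck+C\sum_i\mathbb E\,\frac{\rho_k(x^i)}{|x^i|}.$$

*Proof.* For $j\le k$, let $V_j$ be $u_j$ plus independent Gaussian noise of variance $\lambda_k/\lambda_j$. Then

$$I(u;V)=\tfrac12\sum_{j\le k}\log\big(1+(k/j)^{1+2b}\big)\le Ck .$$

Given $V$, the $u_j$ are independent Gaussians with variances at most $\min(1,\lambda_k/\lambda_j)$. For a fixed $x$, the field $u\cdot x$ therefore has conditional variance $s^2\le\rho_k(x)^2$. Its conditional mean has law $\mathcal N(0,|x|^2-s^2)$. Hence

$$H(y\mid V)=\mathbb E\,h\Big(\Phi\big(t\sqrt{|x|^2-s^2}/s\big)\Big)\le Cs/|x| .$$

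The inequality is trivial if $s\ge|x|/2$. Otherwise it follows by bounding the density of $t$ and using $\int h(\Phi(a))\,da<\infty$.

Conclude from $H(Y\mid\mathcal D)\le I(u;V)+\sum_iH(y_i\mid V,\mathcal D)$. ∎

### B.2 Proof of Theorem 4(a)

Let $\mathcal D$ contain the pool and the randomness of the algorithm and the student. Put $k=\lceil(K\Lambda^b)^{1/(1+b)}\rceil$, so that $k^{-b}\asymp\varepsilon_{K,P}$.

**The labels carry at most $Ck$ nats.** If $L\ge K$, then $k=K$ and this is immediate. Suppose that $L<K$, so that $k\ge L$. Let $\tilde x$ be a uniformly random kept input and $x$ an unpruned input. For every nonnegative function $\psi$,

$$\mathbb E\,\psi(\tilde x)\le\frac PK\,\mathbb E\,\psi(x)\le e^L\,\mathbb E\,\psi(x). \tag{7}$$

First take $\psi=\exp(\rho_k^2/(4\lambda_k))$. We have $\rho_k(x)^2/\lambda_k=\sum_ja_jg_j^2$, where $a_j\in[0,1]$ and $\sum_ja_j\le Ck$ by (6). Thus $\mathbb E\,\psi(x)=\prod_j(1-a_j/2)^{-1/2}\le e^{Ck}$. Jensen's inequality and (7) give

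$$\mathbb E\,\rho_k(\tilde x)^2\le4\lambda_k(L+Ck)\le Ck^{-2b}.$$

Next take $\psi=|x|^{-2\ell}$ with $\ell=\lceil L\rceil$. We have $|x|^2\ge\lambda_{4\ell}\sum_{j\le4\ell}g_j^2$, and

$$\mathbb E(\chi^2_{4\ell})^{-\ell}=\prod_{i=1}^{\ell}(4\ell-2i)^{-1}\le(2\ell)^{-\ell}.$$

Jensen's inequality and (7) give $\mathbb E|\tilde x|^{-2}\le e/(2\ell\lambda_{4\ell})\le CL^{2b}$.

Lemma 10 and Cauchy–Schwarz now yield

$$I(u;Y\mid\mathcal D)=H(Y\mid\mathcal D)\le Ck+CKL^bk^{-b}\le Ck . \tag{8}$$

**Small error needs more information.** Choose $B$ with $\Pr(\|u\|_{(1)}>B)\le\eta/2$. Fix an integer $M\ge2$ and put $\varepsilon=c_0M^{-b}$.

For any fixed classifier, consider the teachers of norm $\|u\|_{(1)}\le B$ for which its error is at most $\varepsilon$. If this set is nonempty, fix a member $w$. Every member $u$ has $\angle_1(u,w)\le2\pi\varepsilon$, so it lies within $2\pi\varepsilon B$ of the line $\mathbb Rw$ in the test norm. Its first $M$ coordinates then lie within Euclidean distance

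$$2\pi\varepsilon B/\sqrt{\lambda_M}=2\pi Bc_0\sqrt M$$

of a fixed line through the origin in $\mathbb R^M$.

Under the prior, the squared distance to that line has law $\chi^2_{M-1}$. Since $\Pr(\chi^2_j\le sj)\le(es)^{j/2}$, the set has prior probability at most $e^{-M}$ once $c_0$ is small enough in terms of $B$.

Let $\mathcal G$ be the event that the student's error is at most $\varepsilon$ and $\|u\|_{(1)}\le B$. If $u$ were independent of $(\mathcal D,Y)$, this event would have probability at most $e^{-M}$. Data processing for relative entropy, together with (8), gives

$$\Pr(\mathcal G)\le\frac{I(u;Y\mid\mathcal D)+\log2}{M}\le\frac{Ck}M .$$

Take $M$ to be a large constant multiple of $k$, so that this is at most $\eta/2$. The error then exceeds $c_0M^{-b}\ge c\,\varepsilon_{K,P}$ with probability at least $1-\eta$. We did not use $b<1$. ∎

### B.3 Proof of Theorem 4(b)

We may assume that $K$ is large, since bounded $K$ is covered by increasing $C$.

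**The pruning rule.** To sample from $\mathcal N(0,\Sigma_r)$, accept an input $x$ with probability

$$\exp\Big(-\tfrac12\sum_{j\le r}(\lambda_r^{-1}-\lambda_j^{-1})\,x_j^2\Big).$$

Accepted inputs have exactly this law. The acceptance rate is

$$\prod_{j\le r}\sqrt{\lambda_r/\lambda_j}=(r!/r^r)^{b+1/2}\ge e^{-(b+1/2)(r-1)} .$$

Let $d$ be the largest power of two satisfying both $d\le1+\log(P/K)/(b+1/2)$ and $d\le c_1K$. The constant $c_1$ is chosen below. Then $d\asymp\Lambda$, and every $r\le d$ has acceptance rate at least $K/P$.

Scan the pool once and fill the following batches in turn:

- an initial batch of $\lfloor K/4\rfloor$ inputs with covariance $\Sigma_d$;
- for each $r=d,d/2,\dots,2$, a batch of $K_r=\lfloor c_2K(r/d)^{(1-b)/2}\rfloor$ inputs with covariance $\Sigma_{r/2}$.

Since $b<1$, we can choose $c_2$ so that $\sum_rK_r\le K/4$. We then choose $c_1$ small enough that $K_r\ge2r$ for every $r$ and

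$$\sum_r\frac r{K_r}\le\frac{2d}{c_2K}\sum_r(r/d)^{(1+b)/2}\le\frac\eta4 . \tag{9}$$

The pool runs out with probability at most $\Pr(\mathrm{Bin}(P,K/P)<K/2)\le e^{-K/8}\le\eta/4$. Off this event, the procedure agrees with its run on an infinite pool, where the batches are independent Gaussian samples. We analyze that run. The selection is padded to size $K$ with examples that the student ignores.

The student builds vectors $w_d,w_{d/2},\dots,w_1$ and returns $w_1$. Put $\sigma(\beta)=\sin\min(\beta,\pi/2)$, and measure progress by

$$Z_r=\min_{s\ge0}\|u-sw_r\|_{(r)}=\|u\|_{(r)}\,\sigma\big(\angle_r(w_r,u)\big).$$

**The initial estimate.** Let $w_d$ be a posterior sample given the initial batch, and put $k=\lceil(Kd^b)^{1/(1+b)}\rceil$.

For $x\sim\mathcal N(0,\Sigma_d)$, (6) gives $\mathbb E\,\rho_k(x)^2\le Ck^{-2b}$. Using the first $d+2$ coordinates gives $\mathbb E|x|^{-2}\le1/(d\lambda_{d+2})\le Cd^{2b}$. By Lemma 10, the labels of this batch have conditional entropy at most $Ck$.

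The successive terms in the chain rule for this entropy are nonincreasing, because the examples are exchangeable. One further label from the same distribution therefore has conditional entropy at most $Ck/K$. If its posterior probability is $p$, a posterior sample mislabels it with probability $2p(1-p)\le h(p)$. Thus $\mathbb E\,\angle_d(w_d,u)\le Ck/K$. By Cauchy–Schwarz and (6),

$$\mathbb E\sqrt{Z_d}\le C\sqrt{d^{-b}k/K}\le C\sqrt{\varepsilon_{K,P}} . \tag{10}$$

**Relearning the leading coordinates.** Given $w_r$, let $W_r$ be the span of $w_r$ and the first $r$ coordinate vectors. Let $w_{r/2}$ be a nonzero vector in $W_r$ that makes the fewest mistakes on batch $r$.

We use the following consequence of the relative deviation bounds [20, Theorem 5.1] and Sauer's lemma. Consider a class of VC dimension at most $V$ and $M\ge V$ i.i.d. examples. With probability at least $1-\delta$, an empirical risk minimizer satisfies

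$$\sqrt{\mathrm{err}}\le\sqrt{\mathrm{opt}}+C\sqrt{\frac{V\log(eM/V)+\log(1/\delta)}M},$$

where $\mathrm{opt}$ is the smallest error in the class.

Apply this conditionally on $u$ and $w_r$, with $V=r+1$, $M=K_r$ and $\delta=r/K_r$. By (9), all these bounds hold together with probability at least $1-\eta/4$. Put $\Delta_r=(r/K_r)\log(eK_r/r)$. Let $\beta=\angle_{r/2}(w_{r/2},u)$, and let $\beta_0\le\pi/2$ be the angle from $u$ to $W_r$ in the same norm. The bound reads

$$\sqrt\beta\le\sqrt{\beta_0}+C\sqrt{\Delta_r}.$$

The function $\sigma$ is nondecreasing and 1-Lipschitz, and $\beta_0\le\frac\pi2\sin\beta_0$. Hence

$$\sigma(\beta)\le\sin\beta_0+C\sqrt{\Delta_r\sin\beta_0}+C\Delta_r\le\big(\sqrt{\sin\beta_0}+C'\sqrt{\Delta_r}\big)^2 .$$

The first $r$ coordinates are free in $W_r$, and the norms $\|\cdot\|_{(r)}$ and $\|\cdot\|_{(r/2)}$ agree on the remaining ones. So the distance from $u$ to $W_r$, which equals $\|u\|_{(r/2)}\sin\beta_0$, is at most $Z_r$. We obtain

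$$\sqrt{Z_{r/2}}\le\sqrt{Z_r}+C\sqrt{\|u\|_{(r/2)}\,\Delta_r}. \tag{11}$$

The coefficient of $\sqrt{Z_r}$ is exactly one, so errors add across scales rather than multiply.

**Summing over scales.** By (6) and the definition of $K_r$,

$$\sum_r\mathbb E\sqrt{\|u\|_{(r/2)}\Delta_r}\le C\sum_r\sqrt{\frac{d^{1-b}}K\Big(\frac rd\Big)^{(1-b)/2}\log\frac{eK}r}\le C\sqrt{d^{-b}\,\frac dK\log\frac{eK}d}.$$

Since $\nu<1$, we have $(d/K)\log(eK/d)\le C(d/K)^\nu$. Also $d^{-b}(d/K)^\nu=(Kd^b)^{-\nu}$. The sum is therefore at most $C\sqrt{\varepsilon_{K,P}}$.

Summing (11) bounds $\sqrt{Z_1}$ by a random variable whose mean, by (10), is at most $C\sqrt{\varepsilon_{K,P}}$. Markov's inequality gives $Z_1\le C\varepsilon_{K,P}$ outside a further event of probability $\eta/4$. Moreover, $\|u\|_{(1)}\ge|u_1|\ge\eta/4$ with probability at least $1-\eta/4$.

Outside the four exceptional events, the test error is

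$$\frac{\angle_1(w_1,u)}\pi\le\sigma\big(\angle_1(w_1,u)\big)=\frac{Z_1}{\|u\|_{(1)}}\le C\varepsilon_{K,P}.\qquad∎$$
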